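# Stability Limits of Self-Inhibition in Split Ribosome Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal ribosomes divide the translational resources of a cell into separate pools. Miller, Al-Radhawi and Sontag proved that the resulting Orthogonal Ribosomal Flow Model (ORFM) is globally stable for all rates, and they proposed a self-inhibiting controller that adapts the pools to demand. We show that their theorem cannot be extended to the controlled system at any positive Hill exponent: with one sufficiently long host mRNA, suitable rates produce an attracting periodic orbit. When mRNA lengths are bounded, we determine exactly how much feedback is compatible with local exponential stability for all rates. For two or more pools, the answer is a pairwise phase inequality. For one controller and strands of at most $n$ codons, it becomes an explicit generalization of the secant condition, with a critical exponent of order $n^{-1/2}$. A controller with the original two-codon sensor and exponent two satisfies this condition if and only if $n\le 23$.

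## I. Introduction

A ribosome that begins to translate an mRNA is unavailable to other genes until it reaches the stop codon. Genes therefore interact through the supply of free ribosomes, even when they do not regulate one another. Orthogonal ribosomes reduce this interaction by giving synthetic genes their own pool, and feedback can match the size of that pool to demand [1].

Miller, Al-Radhawi and Sontag [2] described split pools by the ORFM. Their stability theorem is structural: a unique steady state attracts all trajectories, whatever the rates and however many strands are present. They also added a controller in which each orthogonal pool translates an inhibitor of its own formation. The controlled system was studied by simulation. It is natural to expect the structural guarantee to survive if the inhibition is shallow enough.

We show that it does not. A long host mRNA and an idle orthogonal pool form a lightly damped resonator, which an arbitrarily small loop gain can excite. We construct attracting periodic orbits for every positive Hill exponent. For prescribed bounds on the strand lengths, we also give a necessary and sufficient condition for local exponential stability at all rates. This condition gives a sharp limit on local stability and an upper limit on any global extension of the theorem in [2].

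Section II reviews the model and earlier results on feedback. Section III states the stability criterion. Section IV constructs the oscillating networks. Section V concludes. Proofs are given in the Appendix.

## II. Ribosomal Flow Models with Feedback

### A. Strands and Pools

The Ribosomal Flow Model (RFM) [3] describes an mRNA by the occupancies $x_1,\dots,x_n\in[0,1]$ of its sites, which we call codons. A strand fed by a pool of size $z$ obeys

$$
\begin{gathered}
\dot x_j=R_{j-1}-R_j,\qquad R_0=\lambda_0G(z)(1-x_1),\\
R_j=\lambda_jx_j(1-x_{j+1})\quad(0<j<n),\qquad y=R_n=\lambda_nx_n .
\end{gathered}\tag{1}
$$

The rates $\lambda_j$ are positive. The function $G$ may depend on the strand. We assume it is smooth and concave, with $G(0)=0$ and $G'>0$. For constant $z>0$, the strand has a unique steady state, which lies in $(0,1)^n$ [4].

Raveh *et al.* [5] connected several strands to one pool. The ORFM [2] has pools $z_1,\dots,z_M$, which exchange ribosomes with a pool $z_E$ of empty ribosomes:

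$$
\dot z_E=-\sum_p\,(k_p^+z_E-k_p^-z_p),\qquad
\dot z_p=k_p^+z_E-k_p^-z_p+\sum_{\sigma\in p}m^\sigma(y^\sigma-R_0^\sigma).\tag{2}
$$

Here $\sigma$ ranges over the strands fed by pool $p$, and the positive integer $m^\sigma$ is a multiplicity. The total $N_r=z_E+\sum_pz_p+\sum_\sigma m^\sigma\sum_jx_j^\sigma$ is conserved. All stability statements refer to a fixed level $N_r>0$.

### B. The Self-Inhibiting Controller

A controlled pool $p$ feeds a distinguished strand of $d_p$ codons and multiplicity one, which we call its *sensor*. The sensor output $y^{pF}$ produces an inhibitor $F_p$ [2, Section IV]:

$$
\dot F_p=y^{pF}-\delta_pF_p,\qquad k_p^+=\frac{k_p^{+0}}{(1+F_p/F_p^0)^{\gamma_p}} .\tag{3}
$$

All constants are positive. An uncontrolled pool has constant $k_p^+$, and we set $\gamma_p=0$ for it. Strands other than sensors are called *loads*. The simulations in [2] use $d_p=2$ and $\gamma_p=2$.

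System (1)–(3) has exactly one steady state for each $N_r>0$ (Appendix A). We mark its coordinates with bars.

### C. Negative Feedback and Oscillation

The secant condition [6], [7] guarantees local stability of a cyclic negative feedback loop of $k\ge3$ first-order stages when its gain is below $\sec^k(\pi/k)$. It has been extended by passivity and phase methods [8]–[10]. A pool, a two-codon sensor and an inhibitor form four stages, which suggests that exponents below four are safe.

The closest rigorous work on translation is by Ehrman *et al.* [11], who study one RFM whose product inhibits its own initiation. They prove global stability for small gain, and convergence to periodic orbits from an explicit set of initial states when the Jacobian has two unstable eigenvalues. Their oscillation argument uses the sign pattern of a single feedback cycle. In (1)–(3), loads outside the controller loop are coupled to it through a conserved resource. These loads determine the limit found below.

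## III. An Exact Stability Criterion

An *architecture* specifies:

- the number $M\ge2$ of pools;
- a bound $n_p\ge1$ on the length of the strands in each pool;
- the exponents $\gamma_p\ge0$, and a sensor length $1\le d_p\le n_p$ for each controlled pool.

A *realization* is any choice of the remaining data, including the loads, all rates, the functions $G$, and $N_r$. The architecture is *robustly stable* if the steady state of every realization is locally exponentially stable.

The criterion compares two kinds of angles. The first depends only on strand length. Set $\theta_1=\pi/2$. For $n\ge2$, let $\theta_n\in(0,\pi/2]$ solve

$$
\cos\theta_n=\cos^{\,n+1}\frac{2\pi-\theta_n}{n+1}.\tag{4}
$$

The left side decreases in $\theta_n$ and the right side increases. Comparing the endpoints shows that there is exactly one solution, and that $\theta_2=\pi/2$. The right side tends to one as $n\to\infty$, so $\theta_n\to0$. Taking logarithms gives $\theta_n\sim2\pi/\sqrt n$.

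The second kind depends only on a controller. Define the spiral

$$
E_k(\phi)=(1+i\tan\phi)^{-k}=\cos^k\!\phi\;e^{-ik\phi},\qquad 0\le\phi<\pi/2 .
$$

Let $\operatorname{Arg}$ be the principal argument on $\mathbb C\setminus(-\infty,0]$, and put

$$
\beta_p^{\rm lag}=\sup_\phi\,\bigl[-\operatorname{Arg}(1+\gamma_pE_{d_p+1}(\phi))\bigr],\qquad
\beta_p^{\rm lead}=\sup_\phi\,\operatorname{Arg}(1+\gamma_pE_{d_p+1}(\phi)).
$$

The suprema run over those $\phi$ for which the argument is defined. Both angles are nonnegative, and both are zero for an uncontrolled pool.

**Theorem 1.** *Consider an architecture and the condition*

$$
\beta_p^{\rm lag}+\beta_q^{\rm lead}\le\theta_{n_q}\qquad\text{for all ordered pairs }p\ne q.\tag{5}
$$

*(1) If (5) holds, the architecture is robustly stable.*

*(2) If (5) fails, some realization has an unstable steady state, and almost none of its trajectories converge. Some realization also has a nonconstant periodic orbit. In both cases one may take $G(z)=z$ and a single load, with suitable multiplicity.*

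The number of loads plays no role in (5). With a common length bound, the criterion gives explicit limits on the exponent.

**Corollary 1.** *Suppose that $n_p=n$ for all $p$.*

*(1) Let exactly one pool be controlled, with exponent $\gamma$ and sensor length $d$. The architecture is robustly stable if and only if*

$$
\gamma\le\Gamma_d(n):=\sin\theta_n\;\sec^{\,d+2}\frac{\pi/2+\theta_n}{d+2}.\tag{6}
$$

*(2) Let two or more pools be controlled, with a common exponent $\gamma$. Then $\gamma\le\sin(\theta_n/2)$ implies robust stability. If the sensors have $n$ codons, the supremum of the robustly stable exponents is $(\pi+o(1))/\sqrt n$.*

For $n\le2$, (6) is the classical secant bound for $d+2$ stages. For fixed $d$ and large $n$,

$$
\Gamma_d(n)\sim\frac{2\pi}{\sqrt n}\,\sec^{\,d+2}\frac{\pi}{2d+4}.
$$

The table gives rounded values for the two-codon sensor of [2].

| $n$ | 2 | 10 | 23 | 24 | 100 | 300 | 1000 |
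|---|---|---|---|---|---|---|---|
| $\theta_n$ | $90^\circ$ | $72.3^\circ$ | $56.3^\circ$ | $55.5^\circ$ | $31.8^\circ$ | $19.4^\circ$ | $11.0^\circ$ |
| $\Gamma_2(n)$ | 4 | 2.860 | 2.002 | 1.962 | 0.954 | 0.535 | 0.285 |

Substitution in (4) gives $\theta_{23}>56.32^\circ$ and $\theta_{24}<56^\circ$. Hence $\Gamma_2(23)>2.001$ and $\Gamma_2(24)<1.986$. A single controller with $d=\gamma=2$ is therefore robustly stable exactly when $n\le23$. At $n=100$, even non-cooperative inhibition ($\gamma=1$) admits oscillations.

## IV. Oscillating Networks

A sparsely occupied strand of $n$ identical codons returns its ribosomes after a delay whose relative spread is $n^{-1/2}$. If the pool oscillates with a period slightly longer than this delay, the net uptake of the strand lags the pool by almost a quarter cycle. The strand then acts like an inductor. A large idle pool acts like a capacitor, and the lag of a controller can cancel the small damping of the pair.

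The following family realizes this mechanism. Fix pools $p\ne q$ and constants $C,\mu_0>0$. For each controlled pool $r$, fix $\mu_r>0$ and $\rho_r\in(0,1)$. For an integer $K\ge2$, define the realization $\Sigma_K$, with $G(z)=z$, as follows.

- **Pools.** Set $\bar z_p=C\mu_0K$, and let every other pool, including $z_E$, have level one. Set $k_r^-=K^2/\bar z_r$ for all $r$. For uncontrolled pools, set $k_r^+=K^2$.
- **Strands.** A strand of *speed* $\mu$ on pool $r$ has initiation rate $\mu/((K-1)\bar z_r)$, internal rates $\mu K/(K-1)$, and exit rate $\mu$. Its steady state has all occupancies $1/K$ and flow $\mu/K$.
- **Load.** Pool $q$ feeds the only load. It has $n_q$ codons, speed $\mu_0$, and multiplicity $K^2$.
- **Controllers.** The sensor of pool $r$ has speed $\mu_r$. Set $\delta_r=\mu_r$, $F_r^0=(1-\rho_r)/(\rho_rK)$, and $k_r^{+0}=K^2(1-\rho_r)^{-\gamma_r}$.

These levels, together with $\bar F_r=1/K$, form a steady state at which every $k_r^+$ equals $K^2$. We take $N_r$ to be its ribosome count.

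This family proves Theorem 1(2). It also contains oscillations that attract nearby trajectories.

**Theorem 2.** *Fix $\gamma>0$. Consider two pools with $G(z)=z$. The uncontrolled host pool feeds one load of $n$ codons. The orthogonal pool feeds only a two-codon sensor and has exponent $\gamma$. For every sufficiently large $n$, there are rates, a load multiplicity, and a total $N_r$ for which (1)–(3) has a hyperbolic attracting periodic orbit.*

The orbit persists under small changes of the rates, since it is hyperbolic. The proof takes $C$ small, then $n$ large, and then $K$ large. The static loop gain of the controller is close to $2C$, so it can be made arbitrarily small.

## V. Conclusion

The structural stability of the ORFM has no margin against self-inhibition that is uniform in mRNA length. With bounded lengths, condition (5) gives the exact margin for local exponential stability. The oscillating examples use tuned rates and rapid exchange between pools, so they do not contradict the particular simulations in [2]. Whether (5) also implies global stability remains open.

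## Appendix: Proofs

### A. Steady State and Linearization

Consider one strand at its steady state for a pool level $\bar z>0$. Tildes denote deviations, $u=\tilde z/\bar z$, and $e_j$ is the $j$th unit vector. The linearization of (1) is

$$
\dot{\tilde x}=A\tilde x+b\,e_1u,\qquad b=\lambda_0\bar zG'(\bar z)(1-\bar x_1).
$$

Concavity of $G$ gives $0<b\le\bar y$. The matrix $A$ is tridiagonal, with positive subdiagonal and superdiagonal, and

$$
c:=-A^T\mathbf 1=\lambda_0G(\bar z)e_1+\lambda_ne_n .
$$

Thus $A$ is an irreducible Metzler matrix whose column sums are nonpositive and not all zero. It is Hurwitz, and $-A^{-1}$ is entrywise positive. Its eigenvalues are real, because it is similar to a symmetric matrix.

*Steady state.* Since $-A^{-1}e_1>0$, all steady occupancies increase with $\bar z$. They tend to zero with $\bar z$, because the flow does. At a steady state of the network, (2) gives

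$$
\bar z_E=\frac{k_p^-}{k_p^{+0}}\,\bar z_p\Bigl(1+\frac{\bar y^{pF}(\bar z_p)}{\delta_pF_p^0}\Bigr)^{\gamma_p}
$$

for controlled pools, and $\bar z_E=k_p^-\bar z_p/k_p^+$ for the others. Each $\bar z_p$, and hence $N_r$, therefore increases continuously from $0$ to $\infty$ with $\bar z_E$. This proves existence and uniqueness.

*Transfer functions.* Put $H(s)=c^T(sI-A)^{-1}e_1$. The identity $s\mathbf 1^T(sI-A)^{-1}=\mathbf 1^T-c^T(sI-A)^{-1}$ shows that the net uptake of the strand is $b(1-H(s))u$. The uptake of pool $p$ together with its strands is therefore $Y_p(s)u_p$, where

$$
Y_p(s)=s\bar z_p+\sum_{\sigma\in p}m^\sigma b^\sigma\bigl(1-H^\sigma(s)\bigr),\qquad Y_p(0)=0.\tag{7}
$$

The $(n,1)$ entry of $(sI-A)^{-1}$ is a positive constant divided by $\det(sI-A)$. Hence the transfer function from $u$ to $\tilde y/\bar y$ has negative real poles and no zeros. Its static gain $\kappa$ satisfies

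$$
0<\kappa=\frac b{\bar y}\,\lambda_ne_n^T(-A)^{-1}e_1\le\frac b{\bar y}\,c^T(-A)^{-1}e_1=\frac b{\bar y}\le1 .
$$

With $\rho_p=\bar F_p/(\bar F_p+F_p^0)$, equation (3) gives $\tilde k_p^+/\bar k_p^+=-L_p(s)u_p$, where

$$
L_p(s)=\ell_p\prod_{j=1}^{d_p+1}\frac1{1+s/\mu_{pj}},\qquad \mu_{pj}>0,\qquad \ell_p=\gamma_p\rho_p\kappa_p<\gamma_p.\tag{8}
$$

Set $L_p=0$ for uncontrolled pools.

Let $J$ be the Jacobian on the level set of $N_r$, and let $g_p=k_p^-\bar z_p$. A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of $J$ exactly when the following system has a nonzero solution:

$$
\bigl(1+L_p+Y_p/g_p\bigr)u_p=u_E\quad(1\le p\le M),\qquad s\bar z_Eu_E+\sum_pY_pu_p=0.\tag{9}
$$

The matrix $J$ is always invertible. Indeed, a null vector satisfies $(1+L_p(0))u_p=u_E$, so all its pool and codon components have the sign of $u_E$. Conservation forces $u_E=0$, and the whole vector vanishes.

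*A deformation.* For $\tau\in[0,1]$, replace the inhibition law by

$$
k_p^+=\bar k_p^+\bigl(1+\tau\rho_p(F_p/\bar F_p-1)\bigr)^{-\gamma_p}.\tag{10}
$$

This preserves the steady state and replaces $L_p$ by $\tau L_p$. The value $\tau=1$ gives the original system, and every $\tau\in(0,1]$ gives a realization of the same architecture. The Jacobian $J(\tau)$ is affine in $\tau$ and invertible.

At $\tau=0$ the inhibitors do not feed back. The ribosome block is then irreducible and Metzler, with a positive left null vector given by conservation. The Perron–Frobenius theorem shows that $J(0)$ is Hurwitz, as in [2].

### B. The Phase of a Strand

**Lemma 1.**

*(a) A product of at most $k$ numbers $r_je^{-i\phi_j}$, with $0\le\phi_j<\pi/2$ and $0<r_j\le\cos\phi_j$, equals $tE_k(\phi)$ for some $\phi$ and some $t\in(0,1]$.*

*(b) For real $a$, the critical points of $\operatorname{Re}(e^{-ia}E_k(\phi))$ in $(0,\pi/2)$ are the points $\phi=(j\pi-a)/(k+1)$, $j\in\mathbb Z$, in that interval. The critical values are $(-1)^j\cos^{k+1}\phi$.*

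*(c) For all $\phi$, $\operatorname{Re}(e^{-i\theta_n}E_n(\phi))\le\cos\theta_n$. Moreover, $\inf_{\phi>0}\operatorname{Arg}(1-E_n(\phi))=\theta_n-\pi/2$.*

*Proof.* For (a), pad the product with factors equal to one, take $\phi$ to be the mean angle, and use concavity of $\log\cos$.

The function in (b) is $\cos^k\phi\,\cos(a+k\phi)$. Its derivative is $-k\cos^{k-1}\phi\,\sin(a+(k+1)\phi)$, which gives the claim.

For (c), take $k=n$ and $a=\theta_n$. The endpoint values are $\cos\theta_n$ and $0$. For $n\le2$ there is no positive critical value. For $n\ge3$ the largest one has $j=2$ and equals $\cos\theta_n$ by (4). Thus $\operatorname{Re}(e^{-i\theta_n}(1-E_n))\ge0$. Equality holds at an interior point if $n\ge3$, and in the limit $\phi\to\pi/2$ if $n\le2$. Since $\operatorname{Re}(1-E_n)>0$ for $\phi>0$, the formula for the infimum follows. ∎

The next lemma shows that no strand lags more than a sparsely occupied homogeneous one. Its proof adapts the invariant polygon method of Dmitriev and Dynkin [12]. O'Cinneide [13] developed related methods for phase-type distributions.

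**Lemma 2.** *For every strand of at most $n$ codons and every $\omega>0$,*

$$
\theta_n-\pi/2\le\operatorname{Arg}(1-H(i\omega))<\pi/2 .
$$

*Proof.* Let $w^T=c^T(i\omega I-A)^{-1}$, so that $H(i\omega)=w_1$. Since $c=-A^T\mathbf 1$,

$$
i\omega w_j=c_j(1-w_j)+\sum_{k\ne j}A_{kj}(w_k-w_j).
$$

Let $P$ be the convex hull of $0$, $1$ and the $w_j$. The coefficients on the right are nonnegative, so $(1+i\varepsilon)w_j\in P$ for small $\varepsilon>0$.

It follows that no $w_j$ has maximal modulus in $P$. Hence $|w_j|<1$ for all $j$, and $1$ is a vertex. Some $w_j$ is nonzero, so $P$ has nonempty interior.

Let $v\notin\{0,1\}$ be a vertex, and let $v'=v(1+\nu)$ be the next vertex counterclockwise. Every $v''\in P$ satisfies

$$
\operatorname{Im}\bigl(\overline{(v'-v)}\,(v''-v)\bigr)\ge0.
$$

Taking $v''=0$ gives $\operatorname{Im}\nu\ge0$. Taking $v''=(1+i\varepsilon)v$ gives $\operatorname{Re}\nu\ge0$. Therefore $v'\ne0$, and $v/v'$ is a factor of the form in Lemma 1(a).

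Successive vertices lead from $v$ to $1$ in at most $n$ steps. Thus every vertex, including $0$ and $1$, equals $tE_n(\phi)$ with $t\in[0,1]$. By Lemma 1(c) and convexity, $\operatorname{Re}(e^{-i\theta_n}w_1)\le\cos\theta_n$. Together with $|w_1|<1$, this proves the lemma. ∎

### C. Proof of Theorem 1(1)

Since $J(0)$ is Hurwitz and $J(\tau)$ is invertible, it suffices to exclude eigenvalues $i\omega$, $\omega>0$, for $\tau\in[0,1]$. All transfer functions below are evaluated at $i\omega$.

By (7) and Lemma 2, $Y_p\ne0$ and

$$
\theta_{n_p}-\pi/2<\operatorname{Arg}Y_p\le\pi/2 .
$$

The first inequality is strict because of the term $i\omega\bar z_p$.

As $M\ge2$, condition (5) implies $\beta_p^{\rm lag}\le\pi/2$ and $\beta_p^{\rm lead}\le\theta_{n_p}$. For a controlled pool, the curve $1+\gamma_pE_{d_p+1}$ cannot meet $(-\infty,0)$. Its imaginary part would change sign there, giving $\beta_p^{\rm lag}=\pi$. The curve therefore lies in the closed right half-plane.

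By (8) and Lemma 1(a),

$$
1+\tau L_p=(1-t)+t\bigl(1+\gamma_pE_{d_p+1}(\phi)\bigr)\qquad\text{for some }\phi\text{ and }t\in[0,1).
$$

Thus $1+\tau L_p$ has positive real part and argument in $[-\beta_p^{\rm lag},\beta_p^{\rm lead}]$. This also holds for uncontrolled pools.

Put $Z_p=1/g_p+(1+\tau L_p)/Y_p$. The second summand has argument in $(-\pi,\pi/2)$. Adding a positive real number preserves the sign of the argument and does not increase its absolute value. Hence $Z_p\ne0$, and

$$
-\pi/2\le\theta_{n_p}-\pi/2-\beta_p^{\rm lead}<\operatorname{Arg}(1/Z_p)\le\pi/2+\beta_p^{\rm lag}\le\pi.\tag{11}
$$

System (9) now gives $Y_pu_p=u_E/Z_p$ and

$$
\Bigl(i\omega\bar z_E+\sum_p1/Z_p\Bigr)u_E=0 .
$$

By (5) and (11), the arguments of any two of the $M+1$ summands differ by less than $\pi$. The summands lie in a common open half-plane bounded by a line through the origin, so their sum is nonzero. Therefore $u_E=0$, and every $u_p=0$. ∎

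### D. Proof of Theorem 1(2)

Suppose that $\beta_p^{\rm lag}+\beta_q^{\rm lead}>\theta_n$, where $p\ne q$ and $n=n_q$. Define

$$
U(s)=1-(1+s/\mu_0)^{-n},\qquad \Lambda_r(s)=\gamma_r(1+s/\mu_r)^{-d_r-1}\quad(r=p,q),
$$

with $\Lambda_r=0$ if pool $r$ is uncontrolled. Let

$$
\Phi(s,\rho)=\operatorname{Arg}s-\operatorname{Arg}(1+\rho\Lambda_p(s))+\operatorname{Arg}(1+\rho\Lambda_q(s))-\operatorname{Arg}U(s).
$$

Note that $(1+i/\mu)^{-k}=E_k(\phi)$ when $\mu=\cot\phi$. By Lemma 1(c), the supremum of $\Phi(i,1)$ over $\mu_0,\mu_p,\mu_q>0$ is

$$
\pi+\beta_p^{\rm lag}+\beta_q^{\rm lead}-\theta_n>\pi.
$$

Choose these speeds so that $\Phi(i,1)>\pi$. We also have $\Phi(i,0)\le\pi-\theta_n<\pi$. Both strict inequalities persist at some $s_0$ near $i$ with $\operatorname{Re}s_0>0$.

The domain of $\operatorname{Arg}$ is star-shaped about $1$, so $\Phi(s_0,\cdot)$ is continuous on $[0,1]$. Choose $\rho\in(0,1)$ with $\Phi(s_0,\rho)=\pi$. Then, for a suitable $C>0$, the nonconstant rational function

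$$
\Delta(s)=\frac{Cs}{1+\rho\Lambda_p(s)}+\frac{U(s)}{1+\rho\Lambda_q(s)}
$$

vanishes at $s_0$.

Form $\Sigma_K$ with these constants and $\rho_p=\rho_q=\rho$. For any other controlled pool, take $\mu_r=1$ and $\rho_r=1/K$.

As $K\to\infty$, the matrix $A$ of a strand of speed $\mu$ tends to the bidiagonal matrix with diagonal $-\mu$ and subdiagonal $\mu$. Its vector $c$ tends to $\mu$ times the last unit vector, and $b=\bar y=\mu/K$. Uniformly near $s_0$, we obtain

$$
\frac{Y_p}{\mu_0K}\to Cs,\qquad \frac{Y_q}{\mu_0K}\to U,\qquad L_p\to\rho\Lambda_p,\qquad L_q\to\rho\Lambda_q .
$$

For the other pools, $Y_r/K\to0$ and $L_r\to0$. Since every $g_r$ equals $K^2$,

$$
\frac1{\mu_0K}\Bigl(s\bar z_E+\sum_r\frac{Y_r}{1+L_r+Y_r/g_r}\Bigr)\longrightarrow\Delta(s).
$$

By Hurwitz's theorem, the left side has a zero with positive real part for large $K$. By (9), this zero is an eigenvalue of $J$.

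The center-stable manifold theorem shows that the initial states converging to the steady state form a null set within the level set. The steady state is unique, so almost no trajectory converges.

For periodic orbits we use the following case of Fiedler's theorem [14, Theorem 4.7], as formulated in [15, Theorem 5.1].

> Let a vector field on $\mathbb R^N$ be analytic in the state and in $\tau\in[\tau_0,\tau_1]$. Suppose it has a fixed steady state whose Jacobian is invertible for all $\tau$. If the endpoint Jacobians are hyperbolic and have different numbers of unstable eigenvalues, then a nonconstant periodic orbit exists for some $\tau$.

Apply (10) to the unstable realization. The interior of its state space is the product of an open polytope and an open orthant. It is analytically diffeomorphic to $\mathbb R^N$, and the vector field is analytic on it.

The polynomial $\det(J(\tau)\otimes I+I\otimes J(\tau))$ vanishes whenever $J(\tau)$ has an imaginary eigenvalue, and it is nonzero at $\tau=0$. Hence $J(\tau)$ is hyperbolic for all but finitely many $\tau$. Choose $\tau_0>0$ near zero and $\tau_1\le1$ near one, outside this finite set. The theorem yields a realization with a periodic orbit. ∎

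### E. Proof of Corollary 1

For part (1), condition (5) reads $\max(\beta^{\rm lag},\beta^{\rm lead})\le\theta_n$. The closed sector of half-angle $\theta_n$ about the positive axis is the intersection of the half-planes $\operatorname{Re}(e^{-ia}w)\ge0$, where $a=\pm(\pi/2-\theta_n)$.

Put $\phi^*=(\pi/2+\theta_n)/(d+2)$. For both signs, Lemma 1(b) gives

$$
\operatorname{Re}\bigl(e^{-ia}(1+\gamma E_{d+1}(\phi))\bigr)\ge\sin\theta_n-\gamma\cos^{d+2}\phi^* .
$$

Equality holds for the plus sign at $\phi=\phi^*$. If $\gamma\le\Gamma_d(n)$, the whole curve therefore lies in the sector. Otherwise $1+\gamma E_{d+1}(\phi^*)$ lies outside it. This point has negative imaginary part because $0<(d+1)\phi^*<\pi$, so $\beta^{\rm lag}>\theta_n$.

For part (2), $|E_k|\le1$ shows that both angles are at most $\arcsin\gamma$ when $\gamma<1$. This gives the sufficient condition.

Now let $k=n+1$ be large. At $\phi=\pi/(2k)$ and $\phi=3\pi/(2k)$, we have $E_k=\mp i(1-O(1/n))$. Both angles are then at least $\arctan(\gamma(1-O(1/n)))$. Applying (5) to two controlled pools forces $\gamma\le(1+O(1/n))\tan(\theta_n/2)$. Both bounds on $\gamma$ are asymptotic to $\pi/\sqrt n$. ∎

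### F. Proof of Theorem 2

Take $\Sigma_K$ with host pool $q=1$, orthogonal pool $p=2$, and $\mu_2=1$. Let $0<C<\min(1,\gamma/2)$. Define $T\in(\pi,2\pi)$ by

$$
\cot(T/2)=1-2/C,
$$

so that $T=2\pi+O(C)$. Set $\mu=\mu_0=n/T$. The bifurcation parameter is $\ell=\gamma\rho_2$. Constants in the estimates for small $C$ depend only on $\gamma$.

*Step 1: Reduction.* Multiply the host occupancies, sensor occupancies and inhibitor by $K$, and call the results $\xi_j$, $\eta_j$ and $f$. Put

$$
\zeta=\frac{z_1+z_2+z_E}{C\mu K},\qquad h(f)=\bigl(1+\tfrac{\ell}{\gamma}(f-1)\bigr)^\gamma .
$$

The variables $z_1$ and $z_E$ are fast:

$$
K^{-2}\dot z_1=z_E-z_1+O(1/K),\qquad
K^{-2}\dot z_E=z_1-z_E+\zeta-z_E/h(f)+O(1/K).
$$

The right sides of these equations and of the slow equations are smooth in the state and in $1/K$. The limiting fast system has the equilibrium $z_1=z_E=\zeta h(f)$. Its Jacobian has trace $-2-1/h$ and determinant $1/h$, so it is Hurwitz. The reduced slow system is

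$$
\begin{gathered}
C\dot\zeta=\xi_n-\zeta h(f),\qquad \dot\xi_1=\mu(\zeta h(f)-\xi_1),\qquad \dot\xi_j=\mu(\xi_{j-1}-\xi_j)\quad(j\ge2),\\
\dot\eta_1=\zeta-\eta_1,\qquad \dot\eta_2=\eta_1-\eta_2,\qquad \dot f=\eta_2-f .
\end{gathered}\tag{12}
$$

It evolves on the level set $C\mu\zeta+\sum_j\xi_j=C\mu+n$, and all variables equal one at its steady state.

By Fenichel's theorem [16], when the fast Jacobian is Hurwitz, a hyperbolic attracting periodic orbit of the reduced system persists as such for large $K$. It therefore suffices to find one in (12).

*Step 2: The first loss of stability.* Put $S(s)=(1+s)^{-3}$ and $H_n(s)=(1+sT/n)^{-n}$, and define

$$
\chi_n(s,\ell)=C+\frac{1-H_n(s)}s\,(1+\ell S(s)),\qquad
D_n(s)=\frac{s\chi_n}{1-H_n}=\frac{Cs}{1-H_n(s)}+1+\ell S(s).
$$

Eliminating $\zeta$ by conservation shows that the characteristic polynomial of (12) is $C^{-1}(s+\mu)^n(s+1)^3\chi_n$.

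We have $\chi_n(0,\ell)>0$. Also, $|H_n(s)|<1$ for $s\ne0$ with $\operatorname{Re}s\ge0$. Hence the Jacobian is Hurwitz at $\ell=0$. Since

$$
S(i\omega)=\frac{1-3\omega^2-i\omega(3-\omega^2)}{(1+\omega^2)^3},
$$

we have $\operatorname{Im}D_n(i\omega)>0$ for $\omega\ge\sqrt3$. Eigenvalues $i\omega$ with $\omega\ge0$ therefore require $0<\omega<\sqrt3$.

As $n\to\infty$, $H_n(s)\to e^{-sT}$ locally uniformly. Denote the limiting functions by $\chi_\infty$ and $D_\infty$. If $\omega>0$ and $e^{-i\omega T}=1$, then $\chi_\infty(i\omega,\ell)=C\ne0$. At all other $\omega>0$,

$$
D_\infty(i\omega)=1+\frac{C\omega}2\Bigl(i+\cot\frac{\omega T}2\Bigr)+\ell S(i\omega).\tag{13}
$$

A zero of (13) must satisfy

$$
\frac C2=\ell\,\frac{3-\omega^2}{(1+\omega^2)^3},\qquad
\frac2C+\omega\cot\frac{\omega T}2+\frac{1-3\omega^2}{3-\omega^2}=0 .
$$

For $0\le\ell\le2C$, the first equation forces $\omega\le1$. The left side of the second decreases strictly on $(0,1]$ and vanishes at $\omega=1$. Thus $(\omega,\ell)=(1,2C)$ is the only zero of $\chi_\infty(i\omega,\ell)$ in $[0,\sqrt3]\times[0,2C]$.

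Write $S_1=S(i)=-(1+i)/4$ and $S_2=S(2i)=(-11+2i)/125$. At $\ell=2C$, equation (13) gives

$$
D_\infty'(i)=\frac{2\pi i}C+O(1),\qquad
D_\infty(2i)=\frac{81+258i}{250}\,C+O(C^2),\qquad D_\infty(0)\ge1.\tag{14}
$$

For small $C$, the zero $s=i$ is therefore simple. Its velocity satisfies

$$
\operatorname{Re}\frac{ds}{d\ell}=-\operatorname{Re}\frac{S_1}{D'_\infty(i)}=\frac C{8\pi}+O(C^2)>0 .
$$

In particular, $(1,2C)$ is a nondegenerate zero of the real two-dimensional map $(\omega,\ell)\mapsto\chi_\infty(i\omega,\ell)$. By $C^1$ convergence, for large $n$ the map $\chi_n(i\omega,\ell)$ has exactly one zero in a slightly larger rectangle. Call it $(\omega_n,\ell_n)$. It tends to $(1,2C)$, so $\ell_n<\gamma$.

The Jacobian of (12) is consequently Hurwitz for $0\le\ell<\ell_n$. At $\ell_n$, one simple pair $\pm i\omega_n$ crosses transversally to the right. All other eigenvalues have negative real part.

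*Step 3: Direction of the bifurcation.* Fix $\ell=\ell_n$ and $\omega=\omega_n$. In deviation variables on the level set, (12) has the form $\dot X=JX+\mathbf w\,\psi(X)$, where $J$ is now its Jacobian and

$$
\psi=(1+\tilde\zeta)\,h(1+\tilde f)-1-\tilde\zeta-\ell\tilde f .
$$

The vector $\mathbf w$ has $\zeta$-component $-1/C$, $\xi_1$-component $\mu$, and zeros elsewhere. The quadratic part of $\psi$ is $\ell\tilde\zeta\tilde f+O(\ell^2)\tilde f^2$, and its cubic coefficients are $O(\ell^2)$.

Solving the linear equations shows that the $(\zeta,f)$-components of $(sI-J)^{-1}\mathbf w$ are

$$
-(1,\,S(s))/D_n(s).\tag{15}
$$

Let $\mathbf q$ be the eigenvector for $i\omega$ with $(\zeta,f)$-components $(1,S(i\omega))$. Let $\mathbf p^*$ be the left eigenvector with $\mathbf p^*\mathbf q=1$. Taking the residue of (15) at $i\omega$ gives $\mathbf p^*\mathbf w=-1/D_n'(i\omega)$.

Let $B=\mathbf w\psi''(0)$ and $B_3=\mathbf w\psi'''(0)$. With overlines denoting complex conjugation, the first Lyapunov coefficient is [17, Section 5.4]

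$$
l_1=\frac1{2\omega}\operatorname{Re}\,\mathbf p^*\Bigl[B_3(\mathbf q,\mathbf q,\overline{\mathbf q})-2B\bigl(\mathbf q,J^{-1}B(\mathbf q,\overline{\mathbf q})\bigr)+B\bigl(\overline{\mathbf q},(2i\omega I-J)^{-1}B(\mathbf q,\mathbf q)\bigr)\Bigr].
$$

By (15), this is a continuous function of $\omega_n$, $\ell_n$, $D_n(0)$, $D_n(2i\omega_n)$ and $D_n'(i\omega_n)$. It therefore converges as $n\to\infty$.

In the limit, the first two terms in the bracket are $O(C^2)$ multiples of $\mathbf w$. Evaluating the third by (15), with $\ell=2C$, gives

$$
\lim_{n\to\infty}l_1=\operatorname{Re}\left\{\frac1{D_\infty'(i)}\left[\frac{4C^2S_1(S_2+\overline{S_1})}{D_\infty(2i)}+O(C^2)\right]\right\}.
$$

Here $S_1(S_2+\overline{S_1})=(151+18i)/1000$. By (14), the expression in square brackets equals $C(9-20i)/39+O(C^2)$. Hence

$$
\lim_{n\to\infty}l_1=-\frac{10}{39\pi}\,C^2+O(C^3).
$$

Fix $C$ small enough that this is negative and Step 2 applies. For all large $n$, the Hopf bifurcation is supercritical. System (12) then has a hyperbolic attracting periodic orbit for $\ell$ slightly above $\ell_n$.

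By Step 1, so does $\Sigma_K$ for large $K$. All its coordinates are positive and its occupancies are $O(1/K)$, so the orbit lies in the state space. ∎
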